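# A Short Proof of Convergence of the Online Gradient Algorithm with Stochastic Inputs for Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the theorem of Kang, Xiong, Zhang and Wu on online training of Pi-Sigma networks. The squared norm of the gradient is shown to have summable increments from epoch to epoch. Convergence of the gradient and of the weights then follows under the original hypotheses. The monotonicity assertion of the theorem is shown to be false as printed. It is proved, from the same estimate, under two explicit conditions on the initial data, neither of which can be deleted.

**Key words:** Pi-Sigma neural network, online gradient algorithm, random reshuffling, convergence, monotonicity.

## 1 Introduction

A Pi-Sigma network (PSN) applies an activation function to a product of affine functions of its input. In the online gradient method with special stochastic inputs (OGM-SS), also called random reshuffling, the network is trained on one sample at a time, and the samples are reordered in every epoch. Kang, Xiong, Zhang and Wu [4] state that the error decreases from epoch to epoch, that its gradient tends to zero, and that the weights converge if they stay in a compact region with finitely many critical points. Their argument uses four lemmas whose proofs are omitted, followed by further estimates on the product structure.

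It is standard to regard an epoch as a perturbed gradient step [1, 8]. This shows that the gradient is small along a subsequence, and the main difficulty is to pass to the whole sequence. The usual tool is an argument by contradiction on the excursions of the gradient norm between two levels [1, 5, 6], or a separate lemma on slowly varying sequences, as in [4, 7] and in Orabona's short proof for stochastic gradient descent [10]. Other analyses group the steps into time windows [12] or use a subsequence selection lemma [9].

The proof below needs none of these tools. The increments of the squared gradient norm are bounded by the terms of a series that is already known to converge, so the squared norm has a limit. The idea of following this quantity comes from Bottou [2]; see also [3, Corollary 4.12]. These are the closest arguments known to us. They concern independent sampling and assume an additional order of smoothness, which is not available in [4]. We observe that over a full epoch it suffices to expand a square, so that neither additional smoothness nor probability is needed.

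The same bound also settles monotonicity, where the statement in [4] needs a correction. That assertion is not derived there, and it is false without restrictions on the parameters (Proposition 1). We prove it by propagating an initial inequality from epoch to epoch, an idea which, as far as we know, goes back to [13, 7]. The last step, from the gradients to the weights, is a direct version of a classical argument of Ostrowski [11]. The proof of the theorem uses only elementary calculus and quotes no result from these works.

## 2 PSN and OGM-SS

Consider a PSN with $P$ input nodes, $N$ summation nodes and one product node. Its weights are $w=(w_1^T,\dots,w_N^T)^T\in\mathbb R^{NP}$, and its activation function is $g:\mathbb R\to\mathbb R$. The training samples are $\{\xi^j,O^j\}_{j=1}^J\subset\mathbb R^P\times\mathbb R$, where $\xi_P^j=-1$ accounts for the biases. Put

$$p_j(w)=\prod_{i=1}^N(w_i\cdot\xi^j),\qquad g_j(t)=\tfrac12\big(O^j-g(t)\big)^2,\qquad f_j(w)=g_j(p_j(w)).$$

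The error function is

$$E(w)=\sum_{j=1}^J f_j(w)\ge 0. \tag{1}$$

Let $m_1,\dots,m_J$ be the permutation of $1,\dots,J$ used in epoch $m$. Starting from $w^0$, OGM-SS computes

$$w^{mJ+j}=w^{mJ+j-1}-\eta_m\nabla f_{m_j}(w^{mJ+j-1}),\qquad 1\le j\le J,\quad m=0,1,\dots \tag{2}$$

The learning rates are determined by $\eta_0>0$, $\beta>0$ and

$$1/\eta_{m+1}=1/\eta_m+\beta. \tag{3}$$

Thus $\eta_m=\eta_0/(1+m\beta\eta_0)$ decreases to zero, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.

## 3 The Main Theorem

The hypotheses of [4] are as follows, with a constant $C_0>0$.

**(A1)** $|g_j(t)|,\ |g_j'(t)|,\ |g_j''(t)|\le C_0$ for all $t\in\mathbb R$ and $1\le j\le J$.

**(A2)** $\|\xi^j\|\le C_0$ and $|w_k^i\cdot\xi^j|\le C_0$ for all $1\le j\le J$, $1\le k\le N$ and $i\ge0$.

**(A3)** All $w^i$ lie in a closed bounded region $\mathbb D\subset\mathbb R^{NP}$, and $\mathbb D_0=\{w\in\mathbb D:\nabla E(w)=0\}$ is finite.

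Note that $C_0\ge1$, because $\xi_P^j=-1$. We fix the constants

$$L=2JNC_0^{2N+1},\qquad C=\tfrac32L^3.$$

The next condition does not appear in [4]. It is used only for monotonicity.

**(A4)** $\eta_0+1/\beta\le 1/(4L)$ and $C\eta_0\le\|\nabla E(w^0)\|^2$.

**Theorem 1.** *Let $\{w^i\}$ be generated by (2) and (3), with any sequence of permutations, and assume (A1) and (A2). Then*

$$\lim_{i\to\infty}\|\nabla E(w^i)\|=0. \tag{4}$$

*If (A3) holds as well, then for some $w^*\in\mathbb D_0$,*

$$\lim_{i\to\infty}w^i=w^*. \tag{5}$$

*If (A1), (A2) and (A4) hold, then*

$$E(w^{(m+1)J})\le E(w^{mJ}),\qquad m=0,1,\dots \tag{6}$$

Assertions (4) and (5) are the weak and strong convergence statements of [4], with unchanged hypotheses. In [4], (6) is asserted without (A4). In that generality the error rises by at most $C\eta_m^2$ in epoch $m$, by (7) below, but it can indeed rise.

**Proposition 1.** *There are a PSN, a training set and a constant $C_0$ such that (A1)–(A3) hold whenever $\|w^0\|\le1$, $0<\eta_0<1$ and $\beta>0$, and such that the following holds in this range.*

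*(a) If $w^0=0$, then (6) fails at $m=0$, for all $\eta_0$ and $\beta$ and every order of the samples.*

*(b) If $\beta=1$ and the permutations are independent and uniform, then for all $w^0$ and $\eta_0$, (6) almost surely fails for infinitely many $m$.*

By (a), the second inequality in (A4) cannot be deleted. By (b), the first cannot be deleted, even if (6) is required only for large $m$. In the same example, all of (A1)–(A4) hold when $w^0\ne0$, $\eta_0$ is small and $\beta$ is large.

## 4 Proof of Theorem 1

The structure of the network enters only through the first lemma. By (A2), all iterates lie in the convex set

$$K=\{w:\ |w_k\cdot\xi^j|\le C_0\ \text{ for all } k,j\}.$$

**Lemma 1.** *Assume (A1) and (A2). On $K$, each $\nabla f_j$ is bounded by $L/J$ and is $(L/J)$-Lipschitz. Hence $\nabla E$ is bounded by $L$ and is $L$-Lipschitz on $K$.*

*Proof.* The $N$ blocks of $\nabla p_j$ are $\prod_{i\ne k}(w_i\cdot\xi^j)\,\xi^j$. The $N^2$ blocks of $\nabla^2p_j$ are $\prod_{i\ne k,l}(w_i\cdot\xi^j)\,\xi^j(\xi^j)^T$ for $k\neq l$, and zero for $k=l$. On $K$ every block has norm at most $C_0^N$, so $\|\nabla p_j\|\le\sqrt N C_0^N$ and $\|\nabla^2p_j\|\le NC_0^N$. By (A1), both

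$$\nabla f_j=g_j'(p_j)\nabla p_j\qquad\text{and}\qquad\nabla^2f_j=g_j''(p_j)\nabla p_j\nabla p_j^T+g_j'(p_j)\nabla^2p_j$$

have norm at most $2NC_0^{2N+1}=L/J$. Since $K$ is convex, the mean value inequality gives the Lipschitz bound. $\square$

The second lemma bounds the change in the error and the change in the squared gradient norm by the same two quantities.

**Lemma 2.** *Assume (A1) and (A2), and let $u_m=\|\nabla E(w^{mJ})\|^2$. For every $m\ge0$,*

$$E(w^{(m+1)J})-E(w^{mJ})\le-\eta_mu_m+C\eta_m^2, \tag{7}$$

$$|u_{m+1}-u_m|\le2L\,(\eta_mu_m+C\eta_m^2). \tag{8}$$

*Proof.* Write $\eta=\eta_m$, $G=\nabla E(w^{mJ})$ and $d=w^{(m+1)J}-w^{mJ}$. By Lemma 1, $\|G\|\le L$, and each step of the epoch has length at most $L\eta/J$. Therefore

$$\|w^{mJ+j}-w^{mJ}\|\le L\eta,\qquad 0\le j\le J, \tag{9}$$

and in particular $\|d\|\le L\eta$. Every sample is used exactly once in the epoch, so Lemma 1 and (9) give

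$$\|d+\eta G\|=\eta\,\Big\|\sum_{j=1}^J\big(\nabla f_{m_j}(w^{mJ})-\nabla f_{m_j}(w^{mJ+j-1})\big)\Big\|\le L^2\eta^2. \tag{10}$$

Since $\nabla E$ is $L$-Lipschitz on $K$, Taylor's formula and (10) yield

$$E(w^{(m+1)J})-E(w^{mJ})\le G\cdot d+\tfrac L2\|d\|^2\le-\eta u_m+L^3\eta^2+\tfrac12L^3\eta^2.$$

This is (7). Next, write $\nabla E(w^{(m+1)J})=G+h$, where $\|h\|\le L\|d\|$. By (10), $\|d\|\le\eta\|G\|+L^2\eta^2$. Hence

$$|u_{m+1}-u_m|=\big|2G\cdot h+\|h\|^2\big|\le2L\|G\|\|d\|+L^2\|d\|^2\le2L(\eta u_m+L^3\eta^2)+L^4\eta^2.$$

This is (8). $\square$

**Proof of Theorem 1.** *Weak convergence.* Summing (7) and using $E\ge0$, we get

$$\sum_{m=0}^\infty\eta_mu_m\le E(w^0)+C\sum_{m=0}^\infty\eta_m^2<\infty.$$

By (8), it follows that $\sum|u_{m+1}-u_m|<\infty$, so $u_m$ converges. The limit is zero, because $\sum\eta_mu_m<\infty$ while $\sum\eta_m=\infty$. Lemma 1 and (9) now give

$$\|\nabla E(w^{mJ+j})\|\le\sqrt{u_m}+L^2\eta_m\to0,\qquad 0\le j\le J,$$

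which proves (4).

*Strong convergence.* Assume (A3). By (4), every limit point of $\{w^i\}$ belongs to $\mathbb D_0$. Since $\mathbb D$ is compact, $\mathbb D_0$ is nonempty and $\|w^i-v^i\|\to0$, where $v^i$ is a point of $\mathbb D_0$ nearest to $w^i$. By (9), $\|w^{i+1}-w^i\|\to0$, and so $\|v^{i+1}-v^i\|\to0$. As $\mathbb D_0$ is finite, $v^i$ is eventually constant. This proves (5).

*Monotonicity.* Assume (A4). By (7), it suffices to show that $u_m\ge C\eta_m$ for all $m$. The case $m=0$ is part of (A4). By (3) and (A4),

$$\frac{\eta_{m+1}}{\eta_m}=1-\frac{\eta_m}{\eta_m+1/\beta}\le1-4L\eta_m.$$

So if $u_m\ge C\eta_m$, then (8) gives

$$u_{m+1}\ge(1-4L\eta_m)\,u_m\ge\frac{\eta_{m+1}}{\eta_m}\,u_m\ge C\eta_{m+1}.$$

Thus (6) follows by induction. $\square$

## 5 Proof of Proposition 1

Take $P=N=1$, $J=2$, $\xi^1=\xi^2=-1$, $O^1=1$ and $O^2=-1$. Let $g$ be smooth and compactly supported, with $g(t)=t$ on $[-2,2]$. For $|w|\le2$ we have

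$$f_j(w)=\tfrac12(O^j+w)^2,\qquad E(w)=1+w^2.$$

A step with sample $j$ sends $w\in[-1,1]$ to the convex combination $(1-\eta_m)w+\eta_m(-O^j)$, so the iterates stay in $[-1,1]$. Hence (A1)–(A3) hold with $\mathbb D=[-1,1]$, $\mathbb D_0=\{0\}$ and a constant $C_0$ depending only on $g$. Put $x_m=w^{mJ}$ and $\varepsilon_m=O^{m_1}\in\{1,-1\}$. Composing the two steps of an epoch gives

$$x_{m+1}=(1-\eta_m)^2x_m+\varepsilon_m\eta_m^2. \tag{11}$$

(a) If $x_0=0$, then $E(x_1)=1+\eta_0^4>1=E(x_0)$.

(b) If $\beta=1$, then $\eta_m=1/(m+c)$ with $c=1/\eta_0>1$. In terms of $z_m=(m+c-1)^2x_m$, equation (11) becomes

$$z_{m+1}=z_m+\varepsilon_m.$$

This is a simple symmetric random walk, so almost surely $\liminf z_m=-\infty$ and $\limsup z_m=+\infty$. In particular, $z_m\le1<z_{m+1}$ for infinitely many $m$. For such $m$ we have $z_m>0$ and $z_{m+1}=z_m+1\ge2z_m$, and therefore

$$x_{m+1}\ge2(1-\eta_m)^2x_m>0.$$

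The factor $2(1-\eta_m)^2$ exceeds $1$ for all large $m$. Hence $E(x_{m+1})>E(x_m)$ infinitely often. $\square$
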